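\documentclass[journal,11pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,enumerate,cite}
\allowdisplaybreaks
\newcommand{\h}{\bm{h}}
\newcommand{\hb}{\bar{\bm{h}}}
\newcommand{\uu}{\bm{u}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\x}{\bm{x}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\done}{\hfill$\blacksquare$}
\title{The Exact Learning Curve of Proportionate Adaptation, from a Single Filter to Diffusion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, the transient of the improved proportionate NLMS (IPNLMS) filter, and of its diffusion version, is determined for long sparse systems with white Gaussian input. The step size is not assumed small and the gains are never frozen. The estimate is shown to be, asymptotically, a hard-thresholded copy of the unknown vector, with a threshold given by one explicit equation. If $s$ of the $m$ taps are active and have equal magnitudes, the squared error in a network of $K$ nodes falls abruptly from its initial value to $o(1)$ at time
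\[
\frac{\kappa}{4K}\Big(1+\frac1{\mathrm{SNR}}\Big)\,s\log^2\frac ms ,
\]
where $\kappa$ is an explicit function of the proportionality parameter. Thus proportionate adaptation does exploit sparsity, but it misses the compressed sensing rate by exactly one logarithm. The time is the same for every step size and topology, and for shared and local metrics. The extra logarithm comes from gradient noise on the inactive taps, which takes over the normalization of the gains and settles into a self-similar power law. The results hold for independent regressors when $s\le m^{1-\lambda}$, for any fixed $\lambda>0$, and for tapped delay lines when $s$ is bounded.
\end{abstract}

\section{Introduction}
Many systems met in adaptive filtering, echo paths being the usual example, have a long impulse response with few non-zero taps. The Normalized Least Mean Squares (NLMS) filter ignores this structure, and its convergence time grows linearly with the filter length $m$. Proportionate algorithms \cite{dutt} give each tap a gain that increases with the magnitude of its current estimate. A standard member of this family is the IPNLMS \cite{bg}.

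Chouvardas, Slavakis, Kopsinis and Theodoridis \cite{source} brought the IPNLMS gains to diffusion networks, in the form of variable metric projections. In their experiments the metric accelerates convergence, and the nodes reach agreement even when each builds its own metric. Their theorem concerns a metric that is shared and eventually frozen, and it contains no rate. This leaves open the question behind the construction: \emph{how many measurements does proportionate adaptation need in order to find a sparse vector?} Earlier work approaches it from three sides.
\begin{itemize}
\item Deterministic analyses prove convergence when the variation of the metric is restricted \cite{yy,cv,source}. They do not quantify a benefit from sparsity. Worst-case instability under varying gains is discussed in \cite{rupp}.
\item Statistical models, e.g., \cite{wd,lhn}, give approximate recursions for the moments of the error, which are checked by simulation. Whether proportionate updates exploit sparsity well has itself been questioned \cite{lima}.
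\item Exponentiated gradient and related mirror descent methods have loss bounds that are logarithmic in $m$ \cite{kw,ghs}, and their resemblance to proportionate updates is known \cite{bh}. In those methods the user sets the scale of the multiplicative step. In the IPNLMS it is set by the $\ell_1$ norm of the noisy estimate, and the bounds do not transfer.
\end{itemize}
We know of no earlier proof that the IPNLMS recursion learns a sparse vector from $o(m)$ measurements.

The present paper answers the question, with the exact leading constant, for a single filter and for diffusion networks. For active taps of comparable magnitudes the answer has order $s\log^2(m/s)$, whereas the Lasso reaches a fixed accuracy from $O(s\log(m/s))$ measurements \cite{blt}. The mechanism also differs from the customary explanation, in which the active taps capture a fixed share of the total gain. During learning their share tends to zero. Almost all of the $\ell_1$ norm sits on the inactive taps, and its growth sets the clock of the algorithm.

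Some ingredients have precedents. Activation of coordinates one after another is familiar from gradient descent with a small multiplicative initialization \cite{vkr,berthier}, where the clock is prescribed. Mean-field equations for online regression, on time scales of order $m$, appear in \cite{wml}. Multiplicative noise with a floor tied to the population mean is known to produce power laws \cite{ls}.

Section \ref{problem} fixes the notation and the data model. Section \ref{prop} describes the gains and the self-similar law that they generate, and Section \ref{main} states the algorithm and the theorem. Section \ref{examples} works out its consequences. The appendices contain the tools that are quoted and all the proofs.

\section{Problem Formulation}\label{problem}
Vectors and matrices are written in boldface. The Euclidean and spectral norms are denoted by $\|\cdot\|$, logarithms are natural, and $\h_I$ is the restriction of $\h$ to an index set $I$. For a measure $\nu$ we write $\langle\nu,\varphi\rangle=\int\varphi\,d\nu$. An event holds with high probability (w.h.p.) if its probability tends to one as $m\to\infty$.

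At time $n\ge0$, node $k\in\{1,\dots,K\}$ observes $\uu_{k,n}\in\R^m$ and
\[
d_{k,n}=\uu_{k,n}^T\h^*+v_{k,n}.
\]
The unknown vector $\h^*$ has support $S$, of size $s\ge1$. Taps in $S$ are called active and the others inactive. Throughout,
\[
\ell:=\log(m/s).
\]
Two input models are considered.
\begin{itemize}
\item[(I)] \emph{Independent regressors.} All the entries $u_{k,n,i}$ are independent standard Gaussians.
\item[(D)] \emph{Tapped delay lines.} Here $u_{k,n,i}=u_k(n-i+1)$, where the $u_k(j)$, $j\in\mathbb Z$, are independent standard Gaussians.
\end{itemize}
Model (I) is the usual independence assumption. Model (D) is the one used in the experiments of \cite{source}.

\section{Proportionate Gains and Their Self-Similar Law}\label{prop}
Fix $\alpha\in(0,1)$ and $\varepsilon_0>0$. The gains built from a vector $\w$ are
\begin{equation}\label{gain}
g_i(\w):=\frac{1-\alpha}{m}+\frac{\alpha|w_i|}{\|\w\|_1+\varepsilon_0},\qquad i=1,\dots,m.
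\end{equation}
They form the diagonal of the inverse metric in \cite{source}. The regularizer $\varepsilon_0$, as in \cite{bg}, makes them well defined at $\w=\bm0$.

Put $\omega:=(1-\alpha)/\alpha$, and define $\kappa=\kappa(\alpha)>0$ by
\begin{equation}\label{kappa}
\sum_{j\ge1}\frac{\kappa^j}{(\kappa+1)(\kappa+2)\cdots(\kappa+j)}=\omega .
\end{equation}
The left side increases continuously from $0$ to $\infty$, so the root is unique. Let $\pi$ be the probability density on $[0,\infty)$ with
\begin{equation}\label{pi}
\pi(x)\propto(1+x)^{-2-\kappa}e^{-\kappa/(1+x)} .
\end{equation}

The noise received by an inactive tap is proportional to its own magnitude plus $\omega$ times the average magnitude of all taps. The next statement shows that a population which has evolved in this way since the infinite past has only one possible growth rate and one possible law of magnitudes.

\textbf{Claim 1:} Let $(\nu_\tau)_{\tau\le0}$ be a weakly continuous family of probability measures on $\R$, such that $\LL(\tau):=\langle\nu_\tau,|y|\rangle$ is finite, positive and continuous. Suppose that
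\begin{equation}\label{fp}
\frac{d}{d\tau}\langle\nu_\tau,\varphi\rangle=\frac12\big\langle\nu_\tau,(\omega\LL(\tau)+|y|)^2\varphi''\big\rangle,\qquad\forall\varphi\in C_c^\infty(\R).
\end{equation}
Then $\LL(\tau)=\LL(0)e^{\kappa\tau/2}$, and $|y|/(\omega\LL(\tau))$ has density $\pi$ under every $\nu_\tau$.

\textbf{Proof:} See Appendix B.\done

\section{The Diffusion Scheme and Its Learning Curve}\label{main}
Let $\bm C=(c_{k,l})$ and $\tilde{\bm C}=(\tilde c_{k,l})$ be row-stochastic $K\times K$ matrices. Every node starts from $\h_{k,0}=\bm0$.

\textbf{Algorithm:}
\begin{enumerate}
\item Combine the estimates: $\ph_{k,n}=\sum_lc_{k,l}\h_{l,n}$.
\item Form $\w_{k,n}=\sum_l\tilde c_{k,l}\h_{l,n}$ and the gains $g_{k,n,i}=g_i(\w_{k,n})$.
\item With $e_{k,n}=d_{k,n}-\uu_{k,n}^T\ph_{k,n}$ and $Q_{k,n}=\sum_ig_{k,n,i}u_{k,n,i}^2$, adapt:
\begin{equation}\label{alg}
h_{k,n+1,i}=\phi_{k,n,i}+\mu\,\frac{e_{k,n}}{Q_{k,n}}\,g_{k,n,i}\,u_{k,n,i}.
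\end{equation}
\end{enumerate}

\textbf{Remark 1:} Step 3 is the relaxed variable metric projection onto the newest measurement hyperplane. Hence \eqref{alg} is the scheme of \cite{source} with one hyperslab of zero width and without the weighted $\ell_1$ ball, which isolates the effect of the metric. Equal rows in $\tilde{\bm C}$ give a shared metric, while $\tilde{\bm C}=\bm I$ or $\tilde{\bm C}=\bm C$ gives local ones. For $K=1$ the scheme is the IPNLMS.\done

\textbf{Assumptions.}
\begin{enumerate}[(a)]
\item Either model (I) holds and $s\le m^{1-\lambda}$ for a fixed $\lambda\in(0,1)$, or model (D) holds and $s$ is bounded.
\item The noises $v_{k,n}\sim\mathcal N(0,\sigma_k^2)$, $\sigma_k\ge0$, are independent of each other and of the inputs. We write $\bar\sigma^2=K^{-1}\sum_k\sigma_k^2$.
\item The vector $\h^*$ is deterministic, and $b_-\le\sqrt s\,|h_i^*|\le b_+$ for $i\in S$, with fixed $b_\pm>0$. Positions and signs are arbitrary.
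\item $\bm C$ is doubly stochastic and $\rho:=\|\bm C-K^{-1}\bm1\bm1^T\|<1$. The Metropolis rule on a connected network is an example.
\item $K,\bm C,\tilde{\bm C},\alpha,\varepsilon_0$, the $\sigma_k$ and the step size $\mu>0$ are fixed as $m\to\infty$.
\end{enumerate}

Let $H$ be the Huber function: $H(x)=x^2/2$ for $0\le x\le1$, and $H(x)=x-1/2$ for $x\ge1$. For $n\ge1$, define the threshold $a_n>0$ as the unique solution of
\begin{equation}\label{curve}
n=\frac{\kappa\,\ell^2}{2K}\left(\frac{\bar\sigma^2}{2a_n^2}+\sum_{i\in S}H\Big(\frac{|h_i^*|}{a_n}\Big)\right).
\end{equation}

\textbf{Theorem 1:} Let assumptions (a)--(e) hold, and fix $A>0$ and $\varepsilon\in(0,1)$. As $m\to\infty$, the following limits hold in probability, uniformly over the nodes $k$ and the times $1\le n\le As\ell^2$.
\begin{enumerate}[(1)]
\item \textbf{Learning Curve.} The estimate keeps the taps above the threshold and has not yet found those below it:
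\[
\sum_{i:\,|h_i^*|\ge(1+\varepsilon)a_n}(h_{k,n,i}-h_i^*)^2+\sum_{i:\,|h_i^*|\le(1-\varepsilon)a_n}h_{k,n,i}^2\longrightarrow0 .
\]
The second sum includes all the inactive taps.
\item \textbf{Cutoff.} If the active taps have equal magnitudes, let
\[
n^*:=\frac{\kappa}{4K}\Big(1+\frac{\bar\sigma^2}{\|\h^*\|^2}\Big)s\log^2\frac ms .
\]
Then $\|\h_{k,n}-\h^*\|^2/\|\h^*\|^2$ tends to $1$ for $n\le(1-\varepsilon)n^*$, and to $0$ for $n\ge(1+\varepsilon)n^*$.
\item \textbf{Growth of the Normalization.} For $n\ge\varepsilon s\ell^2$,
\[
\|\h_{k,n}\|_1=(1+o(1))\,\frac{\mu\alpha\kappa\ell}{2K}\left(\frac{\bar\sigma^2}{a_n}+\sum_{i\in S}\min\Big\{\frac{|h_i^*|^2}{a_n},|h_i^*|\Big\}\right).
\]
\item \textbf{Power Law.} For $n\ge\varepsilon s\ell^2$, the empirical distribution of the $m$ numbers $m|h_{k,n,i}|/(\omega\|\h_{k,n}\|_1)$ converges weakly to $\pi$.
\end{enumerate}

\textbf{Proof:} See Appendix C.\done

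\textbf{Remark 2:} The squared logarithm arises as follows. Noise on the inactive taps makes $\|\h_{k,n}\|_1$ grow like $\mu\sqrt{n/K}$. The logarithm of a small active tap rises by about $\mu\alpha|h_i^*|/\|\h_{k,n}\|_1$ per step, so $\mu$ cancels and the total rise has order $\sqrt{Kn/s}$. The tap is found when this rise reaches $\ell$. Claim 1 supplies the constant.\done

\section{Examples}\label{examples}
The first example is a single IPNLMS filter with the common choice $\alpha=1/2$. Equation \eqref{kappa} gives $\kappa\approx1.56$, so equal taps are found from noiseless data at time about $0.39\,s\log^2(m/s)$. The function $\kappa(\alpha)$ decreases, and $\kappa(\alpha)\sim1-\alpha$ as $\alpha\to1$. This agrees with the faster convergence reported in \cite{source} for $\alpha$ near one. No fixed choice of $\alpha$ and $\mu$ removes the second logarithm.

The second example concerns cooperation. A network of $K$ nodes reaches each threshold $K$ times sooner than a single filter with noise variance $\bar\sigma^2$. Neither $\bm C$ nor $\tilde{\bm C}$ appears in \eqref{curve}. To first order, nothing is gained by distributing the metric of the least noisy node, as was proposed in \cite{source}.

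In the third example the data are noiseless and the taps are unequal. By \eqref{curve}, the smallest active tap, of magnitude $h_{\min}$, is reached at time
\[
\frac{\kappa\ell^2}{2K}\Big(\frac{\|\h^*\|_1}{h_{\min}}-\frac s2\Big).
\]
After that time the estimate is accurate in the Euclidean norm. Yet, by part (3), its $\ell_1$ norm exceeds $\|\h^*\|_1$ by the unbounded factor $\mu\alpha\kappa\ell/(2K)$. The active taps then hold a total gain of about $2K/(\mu\kappa\ell)$, whereas the ideal gains $g_i(\h^*)$ would give them about $\alpha$.

Finally, the left side of \eqref{kappa} equals $e-2$ at $\kappa=1$. Hence the law $\pi$ of the inactive taps has finite variance exactly when $\alpha<1/(e-1)\approx0.582$. A larger $\alpha$ finds the active taps sooner and leaves a heavier tail of spurious ones.

\section{Conclusions}
The learning curve of proportionate adaptation has been obtained in closed form, for one filter and for diffusion networks. It has order $s\log^2(m/s)$, and it is governed by a self-similar law of the inactive taps. The result is asymptotic in $\log(m/s)$, so lower-order terms may matter at practical filter lengths. It describes the transient, and makes no assertion about stability or steady state at much later times. Windows of several hyperslabs, the weighted $\ell_1$ ball, coloured inputs, and delay lines with growing $s$ are not covered.

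\appendices
\section{Basic Tools from Probability}
\emph{Martingales.} Suppose that the increments of a martingale $M$, with $M_0=0$, are conditionally sub-exponential at predictable scales $b_j$. Then $\exp(\vartheta M_n-C\vartheta^2\sum_{j\le n}b_j^2)$ is a supermartingale as long as $|\vartheta|b_j\le c$. A non-negative supermartingale ever exceeds $y$ times its initial value with probability at most $1/y$ (Ville's inequality). In particular, if the $f_i$ are predictable and the $\xi_i$ are conditionally centred and sub-exponential at scale $O(1)$, then
\begin{equation}\label{transform}
\Pr\Big(\Big|\sum_if_i\xi_i\Big|>yb,\ \|\bm f\|\le b\Big)\le Ce^{-cy}.
\end{equation}
The inequalities of Hoeffding, Bernstein, Doob and Burkholder are also used.

\emph{Quadratic forms} \cite{rv}. A quadratic form in independent standard Gaussians, whose matrix has spectral norm $O(1)$ and squared Frobenius norm $O(n)$, deviates from its mean by more than $y$ with probability at most $2e^{-cy^2/n}$, for $0\le y\le n$.

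\emph{Superposition} \cite[Theorem 2.6]{figalli}. Consider a Fokker--Planck equation with bounded Borel coefficients on a compact time interval. Every weakly continuous probability solution is the flow of marginals of a weak solution of the associated stochastic differential equation.

\emph{Local time} \cite[Ch.~IX, \S3]{ry}. If a continuous semimartingale $\Xi$ satisfies $d\langle\Xi\rangle=\Xi^2d\tau$, its local time at zero vanishes. Thus $d\Xi^+=1_{\{\Xi>0\}}d\Xi$, and likewise for $-\Xi$.

\section{Proof of Claim 1}
Fix $\tau_0<0$. In the variable $\operatorname{arsinh}y$, equation \eqref{fp} has bounded coefficients on $[\tau_0,0]$. By superposition, $\nu_\tau$ is the law of a process with $dY=(\omega\LL+|Y|)\,dB$. The coefficient grows linearly and $Y_{\tau_0}$ is integrable, so $\E\sup|Y|<\infty$ and $Y$ is a martingale. Hence $\Lambda:=\log\LL$ is continuous and non-decreasing. By Tanaka's formula, $X:=|Y|/(\omega\LL)$ satisfies
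\begin{equation}\label{X}
dX=(1+X)\,dW-X\,d\Lambda+dR,\qquad\E X=1/\omega,
\end{equation}
where $W$ is a Brownian motion and $R$ increases only when $X=0$.

With the same $W$, let $X'$ solve the reflected equation
\[
dX'=(1+X')\,dW-\tfrac\kappa2X'\,d\tau+dR',
\]
started from $\pi$. Its invariant density is proportional to $(1+x)^{-2}\exp(-\kappa\int_0^xy(1+y)^{-2}dy)$, which is \eqref{pi}. So $X'$ is stationary. The substitution $v=1/(1+x)$ gives
\[
\frac1{\E X'}=\frac{\int_0^1v^\kappa e^{-\kappa v}dv}{\int_0^1v^{\kappa-1}(1-v)e^{-\kappa v}dv}=\kappa e^\kappa\int_0^1v^\kappa e^{-\kappa v}dv .
\]
Repeated integration by parts turns the last expression into the series in \eqref{kappa}. Therefore $\E X'=1/\omega=\E X$.

Put $\Xi=X-X'$ and $\vartheta(\tau)=\Lambda(\tau)-\kappa\tau/2$. Because the means agree, the positive and negative parts of $\Xi$ have the same expectation, say $J(\tau)$. Moreover,
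\[
d\Xi=\Xi\,dW-\tfrac\kappa2\Xi\,d\tau-X\,d\vartheta+dR-dR'.
\]
On $\{\Xi>0\}$ we have $dR=0$, and on $\{\Xi<0\}$ we have $dR'=0$. So reflection can only decrease $\Xi^+$ and $\Xi^-$. Let $\vartheta^\pm$ be the positive and negative variations of $\vartheta$. Applying the local time fact to both parts of $\Xi$, we obtain, for every interval $I=(\tau',\tau'']$,
\[
J(\tau'')-J(\tau')+\frac\kappa2\int_IJ\,d\tau\le\frac1\omega\min\{\vartheta^-(I),\vartheta^+(I)\}.
\]
The minimum equals $\frac12(\vartheta^+(I)+\vartheta^-(I)-|\vartheta(\tau'')-\vartheta(\tau')|)$. Its sum over a partition tends to zero under refinement, by the definition of total variation. So the right side may be replaced by zero. It follows that $J$ is non-increasing and that $\int_{\tau_0}^0J\,d\tau\le2/(\kappa\omega)$. Consequently
\[
\E|X_\tau-X'_\tau|\le\frac4{\kappa\omega(\tau-\tau_0)} .
\]
The law of $X_\tau$ does not depend on $\tau_0$. Letting $\tau_0\to-\infty$ shows that it is $\pi$.

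Finally, apply It\^o's formula to $f(x)=e^{-x^2}$, for both $X$ and $X'$. Since $f'(0)=0$, the reflection terms vanish. Taking expectations and subtracting gives $\langle\pi,xf'\rangle\,d\vartheta=0$. Hence $\vartheta$ is constant.\done

\section{Proof of Theorem 1}
We first show that the $\ell_1$ norm has order $\sqrt n$. This is enough to follow the individual taps. The exact growth is then identified through Claim 1.

\subsection{Conventions and a stopping time}
In model (D) set $\lambda=1/2$, so that in both models $\lambda\log m\le\ell\le\log m$. Two small constants, first $t_0\in(0,A)$ and then $\gamma\in(0,\lambda/4)$, will be chosen in Lemma 5. Define
\[
n_0=\lceil\log\ell\rceil,\quad n_1=\lceil\ell^{3/2}\rceil,\quad N_0=\lfloor t_0s\ell^2\rfloor,\quad N=\lceil As\ell^2\rceil .
\]
Let $n_2=sn_1$ in model (I) and $n_2=n_1$ in model (D). In both models $n_2\asymp s\ell^{3/2}$.

Positive constants $c,C$ may depend on the fixed parameters and on $t_0$, but never on $\gamma$. In estimates for times up to $N_0$ they do not depend on $t_0$ either. All estimates are asserted w.h.p., simultaneously for all indices, and each $o(1)$ is bounded by a deterministic null sequence. Let $\F_n$ be generated by the data before time $n$. Martingales are understood to be stopped as soon as the current state violates an estimate that has already been proved. This has no effect w.h.p.

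In both models, the inputs with a common time index are independent, and so are those with a common tap index. Union bounds therefore give, for $n\le N$,
\begin{equation}\label{inputs}
\tfrac m2\le\|\uu_{k,n}\|^2\le2m,\qquad|u_{k,n,i}|+|v_{k,n}|\le C\sqrt\ell,\qquad\sum_{j<n}u_{k,j,i}^2\le2n\ \ (n\ge n_1).
\end{equation}
They also give a constant $q_0>0$ such that, for every $n\le N$ and all signs $\varsigma_1,\dots,\varsigma_K$,
\begin{equation}\label{signs}
\#\{i\notin S:\ \varsigma_ku_{k,n,i}\ge1\text{ for all }k\}\ge q_0m .
\end{equation}
By \eqref{inputs}, we may replace $Q_{k,n}$ by $\max\{Q_{k,n},(1-\alpha)/2\}$ in the algorithm, and we do so. Write
\[
\beta_{k,n}=\mu e_{k,n}/Q_{k,n},\qquad\Delta_{k,n,i}=\beta_{k,n}g_{k,n,i}u_{k,n,i},\qquad\hb_n=\frac1K\sum_k\h_{k,n},\qquad\x_n=\h^*-\hb_n .
\]
Then $\hb_{n+1}=\hb_n+K^{-1}\sum_k\bm\Delta_{k,n}$. The gains sum to at most one, so
\begin{equation}\label{step}
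\|\bm\Delta_{k,n}\|_1^2\le\sum_i\Delta_{k,n,i}^2/g_{k,n,i}\le Ce_{k,n}^2 .
\end{equation}
By assumption (d), the disagreement $D_{n,i}:=(\sum_k(h_{k,n,i}-\bar h_{n,i})^2)^{1/2}$ satisfies
\begin{equation}\label{dis}
D_{n+1,i}\le\rho D_{n,i}+\sum_k|\Delta_{k,n,i}| .
\end{equation}

Let $T$ be the first time $n\le N$ at which one of the following conditions fails at some node, and let $T=N$ if none fails:
\begin{enumerate}
\item[(B1)] $\|\w_{k,n}\|_1+\varepsilon_0\ge\sqrt{n+1}/\log\ell$;
\item[(B2)] $\|\h_{k,n,S}\|\le2b_+$;
\item[(B3)] $\|\h_{k,n,S^c}\|\le m^{-\gamma}$;
\item[(B4)] $\|\h_{k,n,S}\|_1\le m^{-\gamma}\sqrt n$, if $n\le N_0$.
\end{enumerate}
They hold at $n=0$. We shall prove that w.h.p.\ they also hold at $n=T$, which forces $T=N$. For $n<T$ they imply
\begin{equation}\label{gnorm}
\|\g_{k,n,S^c}\|\le\frac{2m^{-\gamma}\log\ell}{\sqrt{n+1}},\qquad\|\g_{k,n,S}\|\log N=o(1).
\end{equation}
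For the second estimate, use (B4) when $n\le N_0$ and (B2) afterwards.

\subsection{Coarse growth of the normalization}
Call $(h_{k,n,i},g_{k,n,i})_{k\le K}$ the state of tap $i$. For $n<T$ and $i\notin S$ it lies in $[-1,1]^{2K}$.

\textbf{Lemma 1:} Fix at most $m^2$ functions on this cube, each with supremum norm and Lipschitz constant at most $m^2$. Let $f_i$ be the value of one of them at the state of tap $i$ at time $n<T$. Let $\xi_i$ be either $u_{k,n,i}$ or $u_{k,n,i}u_{l,n,i}-1_{\{k=l\}}$. Then, for all these choices,
\[
\Big|\sum_{i\notin S}f_i\xi_i\Big|\le m^{\gamma/2}\big(\|\bm f_{S^c}\|+1/m\big).
\]

\textbf{Proof:} Extend the functions to $\R^{2K}$ with the same bounds. In model (I), the $f_i$ are $\F_n$-measurable. Apply \eqref{transform}, with a union bound over the choices and over dyadic $b\in[1/m,2m^3]$.

In model (D), regard the numbers $\beta_{k,j}$, $j<n$, and $1/(\|\w_{k,j}\|_1+\varepsilon_0)$, $j\le n$, as parameters. Their actual values lie in $[-m,m]$. For fixed parameters, the recursion makes the state of tap $i$ a function of the inputs $u_k(j)$ with $j\le n-i$. On the other hand, $\xi_i$ depends only on the inputs with index $n-i+1$. So \eqref{transform} applies when the taps are taken in decreasing order.

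On the event \eqref{inputs}, the state is $m^{CN}$-Lipschitz in the parameters. As $N=O(\ell^2)$, a grid of $\exp(O(\ell^5))$ parameter values approximates every $f_i$ to within $m^{-3}$. Each grid point fails with probability at most $m^C\exp(-cm^{\gamma/2})$, and a union bound completes the proof.\done

Every function to which Lemma 1 is applied below is included in its family.

\textbf{Lemma 2:} For $n<T$, we have $|e_{k,n}|\le\log(n+n_0)$ and $Q_{k,n}=\sum_ig_{k,n,i}+o(1)$. For $n_0\le n\le T$,
\[
\sum_{j<n}e_{k,j}^2\le Cn,\qquad\text{and}\qquad\sum_{j<n}\min\{e_{k,j}^2,1\}\ge cn\quad\text{if }n\le N_0 .
\]

\textbf{Proof:} The inactive part of $\sum_ig_{k,n,i}(u_{k,n,i}^2-1)$ is $o(1)$ by Lemma 1 and \eqref{gnorm}. The active part is $O(\|\g_{k,n,S}\|\log N)=o(1)$. This follows from \eqref{transform} in model (I), and from $\max_{i\in S,n\le N}u_{k,n,i}^2\le C\log N$ in model (D).

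In model (I), $e_{k,n}$ is conditionally a centred Gaussian with variance $\|\h^*-\ph_{k,n}\|^2+\sigma_k^2\le C$. For $n\le N_0$, this variance is at least $b_-^2/2$ by (B4). The remaining assertions follow from Gaussian tails and the martingale Bernstein inequality. The failure probabilities have sum $o(1)$ because $n_0\to\infty$.

In model (D), Lemma 1 and (B3) give
\begin{equation}\label{eD}
e_{k,n}=(\h^*-\ph_{k,n})_S^T\uu_{k,n,S}+v_{k,n}+o(1).
\end{equation}
Thus $|e_{k,n}|\le C\|\uu_{k,n,S}\|+|v_{k,n}|+1$, which yields both upper bounds. For $n\le N_0$, (B4) gives $e_{k,n}=d_{k,n}+o(1)$. Each $d_{k,n}$ is correlated with fewer than $s^2$ others, so the sequence splits into at most $s^2$ classes of independent Gaussians. Hoeffding's inequality, applied to the largest class, gives the lower bound.\done

If the $f_i$ are as in Lemma 1 and bounded by a constant, we may apply that lemma to $f_ig_{k,n,i}$. Together with \eqref{gnorm} and Lemma 2, this yields
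\begin{equation}\label{first}
\Big|\sum_{i\notin S}f_i\Delta_{k,n,i}\Big|\le\frac{m^{-\gamma/3}}{\sqrt{n+1}},\qquad n<T .
\end{equation}
Summed up to time $n$, such first-order terms are $o(\sqrt n)$. Define the non-decreasing sequence
\[
L_n:=\max_{j\le n}\|\hb_{j,S^c}\|_1 .
\]

\textbf{Lemma 3:} For $n_0\le n\le T$ we have $L_n\ge c\sqrt n$, and each of $\|\hb_{n,S^c}\|_1$, $\|\h_{k,n}\|_1$ and $\|\w_{k,n}\|_1$ equals $(1+o(1))L_n$. For $n_0^2\le n\le T$ we also have $L_n\le C\sqrt n$.

\textbf{Proof:} Let $\varphi_\delta(y)=\sqrt{y^2+\delta^2}-\delta$. This convex function lies between $|y|-\delta$ and $|y|$, and
\[
\varphi_\delta(y+d)-\varphi_\delta(y)-\varphi_\delta'(y)d\ge c\min\{d^2,\delta^2\}/\delta\qquad\text{if }|y|\le\delta .
\]
Take $n\le N_0$ and $\delta=\sqrt n/m$, and suppose that $L_n\le q_0\sqrt n/2$. At each time $j<n$, at most $q_0m/2$ inactive taps have $|\bar h_{j,i}|>\delta$. Apply \eqref{signs} with the signs of the errors $e_{k,j}$. It provides at least $q_0m/2$ inactive taps with $|\bar h_{j,i}|\le\delta$ on which all nodes push in the same direction. For these taps, $\bar h_{j+1,i}-\bar h_{j,i}\ge c|e_{1,j}|/m$. By convexity, \eqref{first} and Lemma 2,
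\[
L_n\ge\sum_{i\notin S}\varphi_\delta(\bar h_{n,i})\ge\frac c{\sqrt n}\sum_{j<n}\min\{e_{1,j}^2,1\}-o(\sqrt n)\ge c\sqrt n .
\]
This proves the lower bound up to $N_0$. It extends to later times because $L_n$ is monotone and $N\le CN_0$.

With $\delta=1/m$, convexity and \eqref{first} show that $\|\hb_{n,S^c}\|_1\ge L_n-o(\sqrt n)$. Conditions (B2) and (B4) give $\|\hb_{n,S}\|_1=o(\sqrt n)$; at $n=T$ one adds a single step, bounded by \eqref{step}. By \eqref{step} and \eqref{dis}, $\sum_iD_{n,i}\le C\log(n+n_0)$. These three facts give the asserted equivalences.

For the upper bound, take $\delta=\sqrt n/m$ and $\Gamma_{j,i}=(\delta^2+\sum_kh_{k,j,i}^2)^{1/2}$. Since $\|\bm C\|=1$ and the square root is concave,
\[
\Gamma_{j+1,i}\le\Gamma_{j,i}+\sum_k\frac{\phi_{k,j,i}}{\Gamma_{j,i}}\Delta_{k,j,i}+\sum_k\frac{\Delta_{k,j,i}^2}{2\Gamma_{j,i}} .
\]
Also $g_{k,j,i}/\Gamma_{j,i}\le n^{-1/2}+(\|\w_{k,j}\|_1+\varepsilon_0)^{-1}$. By \eqref{step} and \eqref{first},
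\[
\sum_{i\notin S}\Gamma_{n,i}\le2\sqrt n+C\sum_{j<n}\sum_ke_{k,j}^2\Big(\frac1{\sqrt n}+\frac1{\|\w_{k,j}\|_1+\varepsilon_0}\Big)\le C\sqrt n+Cn_0 .
\]
The last step uses the lower bound, Lemma 2 and summation by parts.\done

\subsection{The individual taps}
Define the floor, the scale of a tap, its relative increment, and the effective step:
\[
\delta_n=\frac{\omega L_n}m,\qquad r_{n,i}=\delta_n+|\bar h_{n,i}|,\qquad\chi_{n,i}=\frac{\bar h_{n+1,i}-\bar h_{n,i}}{r_{n,i}},\qquad\eta_n=\frac{\mu\alpha}{L_n}.
\]

\textbf{Lemma 4:} For $n\le\min\{n_1,T\}$, all taps satisfy $|h_{k,n,i}|\le e^{o(\ell)}/m$. For $n_1\le n\le T$,
\begin{equation}\label{cons}
D_{n,i}=o(r_{n,i}),\qquad\mu g_{k,n,i}=(1+o(1))\eta_nr_{n,i}.
\end{equation}
For $n_1\le n<T$,
\begin{equation}\label{chi}
\chi_{n,i}=\frac{\eta_n}K\sum_k(1+o(1))\,e_{k,n}u_{k,n,i}=o(1).
\end{equation}

\textbf{Proof:} Let $M_{n,i}=\ell/m+\max_k|h_{k,n,i}|$. Before time $\min\{n_1,T\}$, (B1) gives $g_{k,n,i}\le2M_{n,i}\log\ell/\sqrt{n+1}$, and Lemma 2 gives $|\beta_{k,n}|\le C\log\ell$. By \eqref{inputs} and the Cauchy--Schwarz inequality,
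\[
\log\frac{M_{n,i}}{M_{0,i}}\le C\log^2\ell\sum_{j<n_1}\sum_k\frac{|u_{k,j,i}|}{\sqrt{j+1}}\le C\ell^{3/4}\log^{5/2}\ell=o(\ell).
\]
For $n\ge n_1/2$, Lemmas 2 and 3 give
\[
|\Delta_{k,n,i}|\le C\log n\,\sqrt{\ell/n}\,(r_{n,i}+D_{n,i})=o(r_{n,i}+D_{n,i}).
\]
By \eqref{dis}, $D_{n,i}$ decreases geometrically as long as it exceeds $r_{n,i}$. It starts below $e^{o(\ell)}/m$, and $r_{n,i}\ge1/m$, so this lasts $o(\ell)$ steps. Thereafter $D_{n+1,i}/r_{n+1,i}\le\rho D_{n,i}/r_{n,i}+o(1)$, and the ratio is $o(1)$ from time $n_1$ on. The other assertions follow from \eqref{gain} and Lemmas 2 and 3.\done

Let $\psi_{n,i}=\sgn(\bar h_{n,i})\log(1+|\bar h_{n,i}|/\delta_n)$. In the next three displays, sums run over $n'\le j<n$. The function $\sgn(y)\log(1+|y|)$ has derivative $1/(1+|y|)$, and $\delta_n$ is monotone. Hence, for $n_2\le n'\le n\le T$,
\begin{equation}\label{mirror}
\psi_{n,i}-\psi_{n',i}=\sum_j\big(\chi_{j,i}+O(\chi_{j,i}^2)\big)+O(\log\ell),
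\end{equation}
where the last term accounts for $\log(\delta_n/\delta_{n'})$. If $n'\ge n_1$ and $\bar h_{j,i}$ has a constant sign $\varsigma$ on $[n',n]$, we also have
\begin{equation}\label{logr}
\log\frac{r_{n,i}}{r_{n',i}}=\sum_j\log(1+\varsigma\chi_{j,i})+O\Big(\frac{\delta_n}{\min_jr_{j,i}}\Big).
\end{equation}
Fix a sequence $\epsilon_m$ that tends to zero sufficiently slowly. Call an active tap \emph{regular} if $|\psi_{n_2,i}|\le\epsilon_m\ell$ and, for all $n_2\le n'\le n\le T$,
\begin{equation}\label{regular}
\Big|\sum_j(\chi_{j,i}-\eta_jx_{j,i})\Big|+\sum_j\chi_{j,i}^2\le\epsilon_m\Big(1+\sum_j\eta_j\big(|x_{j,i}|+s^{-1/2}\big)\Big).
\end{equation}
If $T<n_2$, every active tap counts as regular.

\textbf{Lemma 5:} If $t_0$ and then $\gamma$ are chosen small enough, the following hold for $n_1\le n\le T$:
\begin{enumerate}[(i)]
\item $\|\hb_n\|_\infty\le\ell^5/\sqrt n$;
\item $\|\hb_{n,S^c}\|\le m^{-2\gamma}$;
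\item $\|\hb_{n,S}\|_1\le\sqrt n\,e^{-\ell/2}$, if $n\le N_0$;
\item at most $s\ell^{-20}$ active taps are not regular;
\item $\sum_{j<n}(e_{k,j}^2-\|\x_{j,S}\|^2-\sigma_k^2)=o(N)$.
\end{enumerate}

\textbf{Proof in model (I):} The denominator $Q_{k,n}$ is even in each entry of $\uu_{k,n}$. By \eqref{gnorm} and Lemma 3, it tends to one in conditional mean square. Symmetry and \eqref{cons} therefore give
\begin{equation}\label{drift}
\E[\chi_{n,i}\mid\F_n]=\frac{\eta_n}K\sum_k(1+o(1))(h_i^*-\phi_{k,n,i}).
\end{equation}
Moreover, $\chi_{n,i}$ is conditionally sub-exponential at scale $C/\sqrt n$. Let $\tilde\chi_{n,i}$ be its conditionally centred version.

(i) Use the exponential supermartingale with $\vartheta=\pm\ell^2$. Outside an event of probability at most $2mNe^{-\ell^{3/2}}$, for all $i$ and $\ell^9\le n'\le n\le T$,
\[
\Big|\sum_{n'\le j<n}\tilde\chi_{j,i}\Big|\le\ell^{-1/2}+C\ell^2\sum_{n'\le j<n}\frac1j .
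\]
Suppose that $\sqrt n\,\bar h_{n,i}>\ell^5$; the negative case is symmetric. Let $[n',n]$ be the maximal interval ending at $n$ on which $\sqrt j\,\bar h_{j,i}>\ell^5/2$. The taps are bounded, so $n'>\ell^9$. By \eqref{chi}, $\sqrt{n'}\,\bar h_{n',i}=(1+o(1))\ell^5/2$. Since $|h_i^*|\le C\ell/\sqrt j$, the drift \eqref{drift} is at most $-c\ell^5/j$ on this interval. Then \eqref{logr} gives
\[
\log2\le o(1)+\big(\tfrac12+C\ell^2-c\ell^5\big)\sum_{n'\le j<n}\frac1j ,
\]
which is impossible.

(ii), (iii) Let $y_{n,i}=m\bar h_{n,i}/\sqrt n$ and $f(y)=(1+y^2)^{p/2}$, with $1<p<2$. Omitting the tap index,
\[
y_{n+1}=\sqrt{\tfrac n{n+1}}\,(y_n+\tilde r_n\chi_n),\qquad\tilde r_n:=\frac{mr_n}{\sqrt n}\le C\sqrt{1+y_n^2}.
\]
We have $\sqrt{1+y^2}\,|f'|\le2f$ and $(1+y^2)f''\le2(p-1)f+2$. By \eqref{cons} and \eqref{drift},
\[
\sgn(y_n)\,\E[\chi_n\mid\F_n]\le2\eta_n(|h_i^*|+\delta_n),\qquad\eta_n\delta_n=O(1/m)=o(1/n).
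\]
Apply Taylor's formula when $|\chi_n|$ is below a small constant. Otherwise the remainder is at most $Cf(y_n)\chi_n^4$. The result is
\[
\E[f(y_n+\tilde r_n\chi_n)\mid\F_n]\le\Big(1+\frac{C|h_i^*|}{\sqrt n}+\frac{C(p-1)+o(1)}n\Big)f(y_n)+\frac Cn ,
\]
with $C$ independent of $p$. By convexity, $f(\theta y)\le\theta f(y)+1-\theta$ for $\theta=\sqrt{n/(n+1)}\le1-1/(3n)$. Choosing $p$ with $C(p-1)<1/4$, we obtain
\[
\E[f(y_{n+1})\mid\F_n]\le\big(1+C|h_i^*|/\sqrt n\big)f(y_n)+C/n .
\]
For $I=S$ or $I=S^c$, let $\Pi_n=\prod_{n_1\le j<n}(1+C\|\h_I^*\|_\infty/\sqrt j)$. Then
\[
\Pi_n^{-1}\sum_{i\in I}f(y_{n,i})+C|I|\sum_{n\le j\le N}\frac1j
\]
is a non-negative supermartingale. Lemma 4 and Ville's inequality give
\begin{equation}\label{moments}
\sum_{i\notin S}f(y_{n,i})\le m\,e^{o(\ell)},\qquad\sum_{i\in S}f(y_{n,i})\le s\exp\big(C\sqrt{n/s}+o(\ell)\big).
\end{equation}
For $n\le N_0$ the last constant does not depend on $t_0$. Choose $t_0$ so that $C\sqrt{t_0}\le1/4$. Since $|y|\le f(y)$ and $s/m=e^{-\ell}$, this proves (iii). Next, by (i),
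\[
\|\hb_{n,S^c}\|^2\le\Big(\frac{\ell^5}{\sqrt n}\Big)^{2-p}\Big(\frac{\sqrt n}m\Big)^pm\,e^{o(\ell)}\le m^{-\lambda(p-1)+o(1)} .
\]
This proves (ii) for $\gamma<\lambda(p-1)/4$.

(iv) By \eqref{moments}, all but $se^{-\sqrt\ell}$ active taps have $\psi_{n_2,i}=o(\ell)$. The drift \eqref{drift} equals $\eta_nx_{n,i}+o(\eta_n)(|x_{n,i}|+s^{-1/2})$, so only the fluctuations remain to be bounded.

Cover $[n_2,N]$ by at most $\ell$ consecutive blocks, on each of which $\sum1/j\asymp\ell^{-1/2}$. On a block, the maximal partial sum of $\tilde\chi_{j,i}$ and the sum of $\chi_{j,i}^2$ have $L^q$ norms $O_q(\ell^{-1/4})$, for every fixed $q$. This follows from the inequalities of Burkholder and Minkowski. Hence, for a given tap, both quantities are at most $\ell^{-1/8}$ on all blocks, with probability at least $1-\ell^{-21}$.

An interval $[n',n]$ meets at most $C(1+\ell^{1/2}\sum_j1/j)$ blocks, and $\eta_js^{-1/2}\ge c\ell^{3/4}/j$ for $j\ge n_2$. So \eqref{regular} holds for such a tap. Markov's inequality bounds the number of exceptions.

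(v) The terms $e_{k,j}^2-\|\h^*-\ph_{k,j}\|^2-\sigma_k^2$ are martingale differences of bounded variance. By (B3) and Lemma 4, $\|\h^*-\ph_{k,j}\|^2=\|\x_{j,S}\|^2+o(1)$. Doob's inequality completes the proof.\done

\textbf{Proof in model (D):} Here $N\asymp\ell^2$, so (i) follows from the boundedness of the taps. Let $\Theta_j=\sum_k(1+\|\uu_{k,j,S}\|^2+v_{k,j}^2)$, and note that $\Theta_j\le C\log N$ for all $j\le N$. By \eqref{eD} and Lemma 4, for $j\ge n_1$ and every tap,
\begin{equation}\label{chiD}
\chi_{j,i}=\frac{\eta_j}K\sum_k\Big(\x_{j,S}^T\uu_{k,j,S}+v_{k,j}+o\big(\Theta_j^{1/2}\big)\Big)u_{k,j,i}.
\end{equation}
Cut time from $n_1$ onwards into blocks of length $B=\lceil\ell^{2/3}\rceil$. Since $B\log N=o(\sqrt{n_1})$, the sum of $|\chi_{j,i}|$ over a block is $o(1)$ for each active tap. So $\x_{j,S}$ changes by $o(1)$ within a block. By \eqref{step}, $\eta_j$ changes by a factor $1+o(1)$.

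By the bound on quadratic forms, the empirical second-moment matrix of $(\uu_{k,j,S},v_{k,j})$ on every block is within $o(1)$ of its mean. Summing \eqref{chiD} over a complete block therefore gives $\sum_j\eta_jx_{j,i}+o(\sum_j\eta_j)$ for $i\in S$. On such a block we also have $\sum_j\chi_{j,i}^2=o(\sum_j|\chi_{j,i}|)=o(\sum_j\eta_j)$. Incomplete blocks contribute $o(1)$. Together with Lemma 4, this shows that every active tap is regular. The same averaging in \eqref{eD} proves (v).

For $n\le N_0$, \eqref{mirror} and \eqref{regular} give $|\psi_{n,i}|\le C\sqrt{t_0}\,\ell+o(\ell)$ on $S$. This proves (iii) for small $t_0$.

It remains to treat $i\notin S$. Let $\zeta_j$ be $v_{k,j}$, or $u_{k,j,i'}$ with $i'\in S$. For any choice of one sign per block, the signed sum of the products $\zeta_ju_{k,j,i}$ is a centred Gaussian quadratic form. Its matrix has spectral norm $O(1)$ and squared Frobenius norm $O(N)$. There are $2^{O(\ell^{4/3})}$ choices of signs and $e^{O(\ell)}$ taps. A union bound gives, for all inactive taps,
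\[
\sum_{\text{blocks}}\Big|\sum_{j\in\text{block}}\zeta_ju_{k,j,i}\Big|\le C\ell^{5/3}.
\]
Freeze $\eta_j$ and $\x_{j,S}$ on each block in \eqref{chiD}. As $\eta_j\le C\ell^{-3/4}$, the frozen terms contribute $O(\ell^{11/12})$ to $\sum_j\chi_{j,i}$. The errors, and also $\sum_j\chi_{j,i}^2$, are at most
\[
o(1)\sum_j\eta_j\Big(\Theta_j+\sum_ku_{k,j,i}^2\Big)=o(\ell),
\]
by \eqref{inputs} and summation by parts. An incomplete block contributes $o(B)$. Now \eqref{mirror} and Lemma 4 give $\psi_{n,i}=o(\ell)$. Thus $|\bar h_{n,i}|\le m^{-1+o(1)}$, which proves (ii).\done

Let $z_n=\sum_{n_2\le j<n}\eta_j$. This is the clock by which the active taps grow.

\textbf{Lemma 6:} Fix $\theta\in(0,1/4)$. For every regular tap and $n_2\le n\le T$, we have $|\bar h_{n,i}|\le(1+\theta)|h_i^*|$. Moreover,
\begin{align*}
z_n|h_i^*|\le(1-2\theta)\ell\ &\Longrightarrow\ |\bar h_{n,i}|\le\theta|h_i^*|,\\
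z_n|h_i^*|\ge(1+2\theta)\ell\ &\Longrightarrow\ |\bar h_{n,i}-h_i^*|\le\theta|h_i^*| .
\end{align*}

\textbf{Proof:} Drop the tap index and assume that $h:=h_i^*>0$. Note that $\bar h_{n_2}=o(h)$ and $\delta_n=o(h)$. Consider an interval on which $x_j$ and $\bar h_j$ have constant signs and magnitudes at least $\theta h/2$. There, \eqref{regular} gives
\[
\sgn(x)\sum_j\big(\chi_j+O(\chi_j^2)\big)\ge-o(1).
\]
By \eqref{logr}, the tap cannot move away from $h$ by a fixed factor on such an interval. Single steps have relative size $o(1)$. Apply this to excursions above $(1+\theta/2)h$, to excursions below $-\theta h/2$, and to descents from $(1-\theta/2)h$. It follows that $-\theta h\le\bar h_n\le(1+\theta)h$ throughout, and that $\bar h_n\ge(1-\theta)h$ once the level $(1-\theta/2)h$ has been reached.

Since $z_n=O(\sqrt s\,\ell)$, relations \eqref{mirror} and \eqref{regular} now give
\[
\psi_n=\sum_{n_2\le j<n}\eta_jx_j+o(\ell).
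\]
Because $\log(h/\delta_n)=\ell+O(\log\ell)$, we always have $\psi_n\le\ell+o(\ell)$, and $\psi_n=\ell+o(\ell)$ whenever $\bar h_n\ge\theta h$. As $x_j\le(1+\theta)h$, the first implication follows.

Until the tap reaches $\theta h$, we have $x_j\ge(1-\theta)h$. It must therefore reach this level by the time $z_nh=\ell/(1-\theta)+o(\ell)$. From then until it reaches $(1-\theta/2)h$, we have $x_j\ge\theta h/2$, while $\psi$ can rise by only $o(\ell)$. This adds $o(\ell)$ to $z_nh$, and the second implication follows.\done

We can now remove the stopping time. At $n=T$, condition (B1) is trivial if $T<n_0$, and follows from Lemma 3 otherwise. If $T\le n_1$, Lemma 4 gives (B2)--(B4).

If $T>n_1$, then $|h_{k,T,i}|\le(1+o(1))|\bar h_{T,i}|+\delta_T$, with $\delta_T\le C\sqrt T/m$. So (B3) and (B4) follow from Lemma 5(ii) and (iii). For $T\le N_0$, Lemma 5(i) and (iii) give $\|\hb_{T,S}\|=o(1)$. For $T>N_0$, the irregular taps carry energy $o(1)$ by Lemma 5(i) and (iv), and Lemma 6 bounds the regular ones. In both cases (B2) holds. Hence $T=N$ w.h.p. The same estimates show that
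\begin{equation}\label{early}
\max_k\max_{n\le N_0}\|\h_{k,n}\|=o(1).
\end{equation}

\subsection{The scaling limit of the inactive taps}
Put $\bar N=s\ell^2$ and $Y_{n,i}=m\bar h_{n,i}/\sqrt{\bar N}$. For $t\in(0,A]$ and $n=\lfloor t\bar N\rfloor$, let $\nu_t^m$ give mass $1/m$ to each $Y_{n,i}$ with $i\notin S$, and set
\[
\LL^m(t)=\frac{L_n}{\sqrt{\bar N}},\qquad V^m(t)=\frac{\mu^2\alpha^2}{K^2\bar N}\sum_{j<n}\sum_ke_{k,j}^2 .
\]
Fix $t_*>0$ and a function $\varphi$ with $\varphi''\in C_c^\infty$. We claim that, uniformly in $t_*\le t'\le t\le A$,
\begin{equation}\label{weak}
\langle\nu_t^m-\nu_{t'}^m,\varphi\rangle=\frac12\int_{t'}^t\Big\langle\nu^m,\Big(\omega+\frac{|y|}{\LL^m}\Big)^2\varphi''\Big\rangle\,dV^m+o(1),
\end{equation}
where the integrand is evaluated before each jump.

To see this, expand $\varphi$ along the increments $Y_{n+1,i}-Y_{n,i}=(\omega\LL^m+|Y_{n,i}|)\chi_{n,i}$. The first-order terms sum to $o(1)$ by \eqref{first}. Since $\chi_{n,i}=o(1)$ uniformly, only taps with bounded $Y_{n,i}$ have higher-order terms. For these taps, the remainder after the second order is $o(\chi_{n,i}^2)$. By \eqref{chi},
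\[
\chi_{n,i}^2=\frac{\eta_n^2}{K^2}\sum_{k,l}e_{k,n}e_{l,n}u_{k,n,i}u_{l,n,i}+o(\eta_n^2)\sum_ke_{k,n}^2u_{k,n,i}^2 .
\]
Apply Lemma 1 to $|Y_{n,i}|^q\varphi''(Y_{n,i})$, for $q=0,1,2$. In the average over taps, it replaces $u_{k,n,i}u_{l,n,i}$ by $1_{\{k=l\}}$, with error $o(1)$. The resulting errors sum to $o(1)\sum_{n\ge t_*\bar N-1}\eta_n^2\sum_ke_{k,n}^2=o(1)$. This proves \eqref{weak}.

Take a countable family of test functions. Let it contain a $C^2$-dense subset of the smooth functions supported in each interval $[-j,j]$, and one smooth function $\varphi_*$ that equals $|y|$ outside $[-1,1]$. By a diagonal argument, there are events of probability tending to one on which all the preceding estimates hold, including \eqref{weak} for each member of the family. Pick an arbitrary outcome from each of these events. It suffices to show that every subsequence has a further subsequence along which the theorem holds.

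By Lemma 5(v), the $V^m$ are uniformly Lipschitz up to $o(1)$. By \eqref{weak}, the same is true of $\langle\nu_t^m,\varphi\rangle$ away from $t=0$. The first moments are bounded. Also $\LL^m=\langle\nu^m,|y|\rangle+o(1)$, and $|y|-\varphi_*$ is continuous with compact support. Along a subsequence we therefore obtain continuous limits $V$, $\nu_t$ and $\LL$, with locally uniform convergence on $(0,A]$. Each $\nu_t$ is a probability measure, and Lemmas 2 and 3 give
\[
\LL(t)\asymp\sqrt t,\qquad V(t)\asymp t .
\]
The limits satisfy \eqref{weak}, without the error term, for all $\varphi\in C_c^\infty$.

No mass is lost from the first moment. Indeed, cutting off $\varphi_*$ smoothly at radius $R$ changes the integrand in the limiting equation by at most $C\langle\nu_t,|y|1_{\{|y|\ge R\}}\rangle$. So that equation holds for $\varphi_*$ as well. Comparing it with the limit of \eqref{weak} for $\varphi_*$ shows that $\LL(t)-\langle\nu_t,|y|\rangle$ is constant in $t$. This constant lies between $0$ and $\LL(t)=O(\sqrt t)$, and hence it is zero.

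Now change time by $\tau(t)=-\int_t^AdV/\LL^2$. Since $\LL^2\asymp V$, the range of $\tau$ is $(-\infty,0]$. On an interval where $V$ is constant, so is $\nu_t$. The time-changed family is therefore well defined, and it satisfies the hypotheses of Claim 1. Consequently $d(\LL^2)=\kappa\LL^2d\tau=\kappa\,dV$, that is,
\begin{equation}\label{LV}
\LL^2=\kappa V .
\end{equation}
Claim 1 also identifies the law of $|y|/(\omega\LL)$ as $\pi$. By \eqref{cons}, Lemma 3 and $s=o(m)$, this proves part (4).

\subsection{The learning curve}
Pass to a further subsequence along which the empirical law of $\sqrt s\,|h_i^*|$, $i\in S$, converges to a probability measure $\varrho$. By Lemma 3, uniformly in $t$,
\[
\frac{z_{\lfloor t\bar N\rfloor}}{\sqrt{\bar N}}\longrightarrow Z(t):=\int_0^t\frac{\mu\alpha}{\LL(t')}\,dt' .
\]
The function $Z$ is strictly increasing. The irregular taps are negligible, so Lemma 6 gives
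\[
\|\x_{\lfloor t\bar N\rfloor,S}\|^2\longrightarrow\int b^2\,1_{\{bZ(t)<1\}}\,d\varrho(b)
\]
for all but countably many $t$. By Lemma 5(v) and bounded convergence,
\[
dV=\frac{\mu^2\alpha^2}K\,P(Z)\,dt,\qquad P(Z):=\bar\sigma^2+\int b^2\,1_{\{bZ<1\}}\,d\varrho(b).
\]
Take $Z$ as the independent variable. Using \eqref{LV}, we obtain
\[
\frac{dt}{dZ}=\frac{\LL}{\mu\alpha},\qquad\frac{d\LL}{dZ}=\frac{\mu\alpha\kappa}{2K}P(Z),\qquad t=\LL=0\ \text{ at }Z=0 .
\]
Two integrations yield
\begin{align*}
\LL&=\frac{\mu\alpha\kappa}{2K}\Big(\bar\sigma^2Z+\int\min\{b^2Z,b\}\,d\varrho(b)\Big),\\
t&=\frac\kappa{2K}\Big(\frac{\bar\sigma^2Z^2}2+\int H(bZ)\,d\varrho(b)\Big).
\end{align*}
The second identity is the limit of \eqref{curve}, divided by $\bar N$, with $Z$ in place of $1/(\sqrt s\,a_n)$. Its right side is continuous and strictly increasing in $Z$.

Consider any sequence of times with $n/\bar N\to t>0$. Then $1/(\sqrt s\,a_n)\to Z(t)$, and hence $z_na_n/\ell\to1$. Apply Lemma 6 with arbitrarily small $\theta$. Together with (B3), \eqref{cons} and the bound on the irregular taps, it gives part (1) along this sequence. If instead $n/\bar N\to0$, then $\sqrt s\,a_n\to\infty$, and part (1) follows from \eqref{early}. The sequence of times was arbitrary, so the convergence is uniform.

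The identity for $\LL$, together with Lemma 3, proves part (3). Finally, if all active taps have magnitude $\|\h^*\|/\sqrt s$, the right side of \eqref{curve} equals $n^*$ at that value of the threshold. Part (2) then follows from part (1).\done

\end{document}
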